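# Optimal phase locking of amplified oscillations in linearly stable neuromorphic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apicella, Busiello, Scarpetta and Suweis found numerically that long-range links can synchronise a directed chain of stochastic Wilson–Cowan units while it continues to amplify. We determine how good this synchronisation can be. We work in the linear noise approximation, with stable networks of identical balanced units, nonnegative weights and bounded in-strengths, at parameters for which the chain amplifies. For a large number $\Omega$ of nodes and a spectral gap at least $\Gamma\in(0,1]$, the best mean phase locking value satisfies $1-\mathrm{PLV}\asymp\Gamma^2\Omega^{-3}\ln(\Omega/\Gamma)$. An explicit modification of the chain, with tuned unequal weights, attains this order at the largest possible gap. It locks every pair of nodes, and its amplification exceeds that of the chain by a number of decibels proportional to $\Omega$. A node without incoming links forces $1-\mathrm{PLV}\ge c/\Omega$. Finally, tight locking of all pairs at a nonzero frequency implies that a small heterogeneity in the local parameters can destroy stability.

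## I. Introduction

A population of excitatory and inhibitory neurons can oscillate even when its mean-field equilibrium is stable, because finite-size noise keeps exciting its damped modes [1]. These quasi-cycles are weak in a single population. Fanelli et al. [2] showed that they grow exponentially along a directed linear chain (DLC) of Wilson–Cowan units, an effect of the non-normality of the couplings [3].

Apicella, Busiello, Scarpetta and Suweis [4] asked whether such a device can also be synchronous. They added random long-range links to the chain and measured an amplification factor $\mathcal A$ and a mean phase locking value PLV. On average the links raise PLV and lower $\mathcal A$, but both rise when the first node receives no link. They also derived stability conditions for a chain with node-dependent parameters. Their synchronisation results are numerical, and leave open what the best network can achieve.

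The closest later work known to us is that of Troude and Sornette [5], who show that strong non-normality aligns phases in a stable linear system. Their couplings have both signs, and their control parameter is the size of one effective coupling. We know of no earlier sharp bound on the locking of a stable network with bounded nonnegative weights.

In this work we find the optimal locking of such networks, up to constant factors, in the linear noise approximation. We show that optimal locking requires no loss of amplification and no loss of spectral gap. Its cost is sensitivity to heterogeneity, which connects the two subjects of Ref. [4].

Section II describes the model. Section III A states the bounds, and Section III B the constructions that attain them. The proofs are in the Appendices.

## II. The Model

We take the model of Ref. [4] with $\Omega\ge2$ patches of equal volume $V$ and inhibitory fraction $1/2$. Let $A_{ij}\ge0$ be the weight of the link $j\to i$. The in-strength of node $i$ is $k_i=\sum_jA_{ij}$, and the Laplacian is $\mathcal L=\operatorname{diag}(k_i)-A$. This agrees with the chain equations in Appendix A of Ref. [4].

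The excitatory and inhibitory concentrations $x_i,y_i$ decay at unit rate. They are produced at rate $1/(1+e^{-s})$, with respective arguments
$$s_{x_i}=-r(y_i-\tfrac12)-D[\mathcal L(x-y)]_i,\qquad s_{y_i}=r(x_i-\tfrac12)-D[\mathcal L(x-y)]_i .$$
Put $x_i=\frac12+\xi_i/\sqrt V$ and $y_i=\frac12+\eta_i/\sqrt V$. The linear noise approximation is
$$\begin{aligned}\dot\xi&=-\xi-\omega_0\eta-\tfrac D4\mathcal L(\xi-\eta)+\lambda^{(1)},\\ \dot\eta&=-\eta+\omega_0\xi-\tfrac D4\mathcal L(\xi-\eta)+\lambda^{(2)},\end{aligned}\tag{1}$$
with $\omega_0=r/4$ and independent unit white noises. All our results concern Eq. (1).

**Stability.** Let $J$ be the Jacobian of (1), and set
$$\kappa=\frac{rD}{8},\qquad \zeta(s)=\frac{(s+1)^2+\omega_0^2}{\kappa}.$$
The four blocks of $J$ commute, so $\det(s-J)=\det[\kappa(\zeta(s)-\mathcal L)]$. Each eigenvalue $\mu$ of $\mathcal L$ therefore gives two eigenvalues $-1\pm\sqrt{\kappa\mu-\omega_0^2}$ of $J$.

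The *gap* is $\Gamma=-\max\operatorname{Re}\operatorname{spec}J$, and the network is *stable* if $\Gamma>0$. One always has $\Gamma\le1$. Equality holds when every $\mu$ is real and at most $\omega_0^2/\kappa$.

**Parameters.** From now on $\zeta$ means $\zeta(i\omega)$. For real $k$,
$$\kappa^2|k-\zeta|^2=(\omega^2-\omega_0^2+\kappa k+1)^2+4(\omega_0^2-\kappa k).$$
If $\omega_0^2-\kappa k>1$, then $|k-\zeta|$ has a unique minimiser on $\omega\ge0$. This minimiser is positive, and the minimum is
$$a(k)=\frac2\kappa\sqrt{\omega_0^2-\kappa k}.$$
The peak gain of one link of the DLC is $1/a(1)$. We assume throughout that
$$1<\omega_0^2-\kappa<\kappa^2/4,\tag{2}$$
which says that the chain amplifies at a nonzero frequency. The values $r=50$, $D=10$ of Ref. [4] satisfy (2).

We also fix $K\ge(1+\omega_0^2)/\kappa$ and consider only networks with all $k_i\le K$. The letters $c,C$ denote positive constants that may change from line to line. They depend on $r,D,K$ and on fixed design parameters, but never on $\Omega$ or $\Gamma$. The notation $X\asymp Y$ means $cY\le X\le CY$.

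**Observables.** Let $T_j(\omega)$ be the row of $(i\omega-J)^{-1}$ that belongs to $\xi_j$. The stationary power spectrum of $\xi_j$ is $|T_j(\omega)|^2$. Write $\sigma_j$ for its maximum and $\omega_j\ge0$ for a frequency at which it is attained. Let $\phi_j(t)$ be the phase of the analytic signal of $\xi_j$. Following Ref. [4], define
$$\mathcal A=10\log_{10}\frac{\max_j\sigma_j}{\min_j\sigma_j},\qquad \mathrm{PLV}_{jl}=\big|\langle e^{i(\phi_j-\phi_l)}\rangle\big|,\qquad \mathrm{PLV}=\frac1{\Omega^2}\sum_{j,l}\mathrm{PLV}_{jl}.$$
For the chain, Appendix A gives
$$\mathcal A_{\rm DLC}=20\,\Omega\log_{10}\frac1{a(1)}+O(1).\tag{3}$$

The analytic signals are jointly circular Gaussian. The modulus of their correlation coefficient is $\varrho_{jl}=|\langle T_j,T_l\rangle|/(\|T_j\|\|T_l\|)$, with the inner product of $L^2(0,\infty)$. For a circular Gaussian pair with correlation modulus $\varrho$, the phase locking value is [6]
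$$\tfrac\pi4\,\varrho\;{}_2F_1(\tfrac12,\tfrac12;2;\varrho^2)=\big[\mathrm E(\varrho)-(1-\varrho^2)\mathrm K(\varrho)\big]/\varrho ,$$
where $\mathrm K,\mathrm E$ are the complete elliptic integrals.

Define the *locking errors*
$$\varepsilon_{jl}=\sqrt{1-\varrho_{jl}^2},\qquad \varepsilon=\max_{j,l}\varepsilon_{jl}.$$
The function above is strictly increasing in $\varrho$, and its standard expansion at $\varrho=1$ gives
$$1-\mathrm{PLV}_{jl}\asymp\psi(\varepsilon_{jl}),\qquad \psi(e)=e^2\ln(2/e).\tag{4}$$
The function $\psi$ is increasing on $(0,1]$. Since $\varepsilon_{jl}$ is the sine of the angle between two complex lines, it obeys the triangle inequality.

## III. Results

### A. Limits on phase locking

**Theorem 1.** *Every stable network with in-strengths at most $K$ and gap $\Gamma$ has $\varepsilon\ge c\,\Gamma/\Omega$, and*
$$1-\min_{j,l}\mathrm{PLV}_{jl}\ge c\,\frac{\Gamma^2}{\Omega^2}\ln\frac\Omega\Gamma,\qquad 1-\mathrm{PLV}\ge c\,\frac{\Gamma^2}{\Omega^3}\ln\frac\Omega\Gamma .\tag{5}$$
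*If some node has no incoming link, then $\varepsilon\ge c$ and $1-\mathrm{PLV}\ge c/\Omega$.*

The idea is that a node locked to all its inputs nearly obeys the equation of a single oscillator. Its power then lies in a band of width $O(\varepsilon)$. A system with $2\Omega$ poles, each at distance at least $\Gamma$ from the imaginary axis, cannot produce a band narrower than $c\Gamma/\Omega$.

The same argument limits the tolerance to heterogeneity. As in Ref. [4], allow the equations of node $i$ to have their own parameters $r_i,D_i$.

**Theorem 2.** *Consider a stable network with in-strengths at most $K$ and $\varepsilon\le c$. There is a frequency $\omega_*\in[0,C]$ such that every node has at least a quarter of its power within $C\varepsilon$ of $\omega_*$. If also $\varepsilon\le c\,\omega_*$, there are parameters with*
$$|r_i-r|+|D_i-D|\le C\varepsilon/\omega_*\quad\text{for all }i$$
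*for which the Jacobian of the same network has the eigenvalues $\pm i\omega_*$.*

The constants here involve neither the size nor the gap. Theorems 1 and 2 are proved in Appendix A.

### B. Networks that attain the limit

**Theorem 3.** *Assume (2). Fix $d>0$ with $\omega_0^2-\kappa(1+d)>1$ and $d<a(1+d)$. Fix also $0<G<20\log_{10}[1/a(1+d)]$. For every sufficiently large $\Omega$ there is a network with the following properties.*

1. *It is obtained from the DLC by weakening the first link, replacing one other link by a link from the first node, and adding at most $3\Omega$ links of weight at most $d$. All in-strengths are at most $1+d$.*
2. *Every eigenvalue of $J$ has real part $-1$, so $\Gamma=1$.*
3. *$\varepsilon\le C/\Omega$ and $1-\mathrm{PLV}\le C\Omega^{-3}\ln\Omega$.*
4. *All dominant frequencies $\omega_j$ are within $C/\Omega$ of a fixed positive frequency.*
5. *$\mathcal A\ge G\Omega$.*

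Every sufficiently small $d$ is allowed. Since $a(1+d)<a(1)$, the rate $G$ can always exceed that of the chain. For $r=50$, $D=10$ and $d=1/4$ one may take $G=10.9$ dB per node, whereas (3) gives $10.18$.

The network combines three mechanisms.

- Links from the first node raise the in-strengths and hence the gain. They leave the in-degree of that node unchanged.
- Forward links that converge on one node form a Fejér filter, which narrows the signal to a band of width $O(1/\Omega)$.
- Backward links from the last node deliver this signal to every node.

Feedback around an exponentially large gain threatens stability. We avoid this by choosing the vector of feedback weights in a two-dimensional invariant subspace of the feed-forward part, so that only two Laplacian eigenvalues move. This is an application of Brauer's eigenvalue-shift idea [7].

Replacing nodes by weakly damped three-cycles gives the matching result for every gap.

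**Theorem 4.** *Assume (2). There is $\Omega_0$ such that, for all $\Omega\ge\Omega_0$ and all $\Gamma\in(0,1]$,*
$$\inf\varepsilon\asymp\frac\Gamma\Omega,\qquad \inf\Big(1-\min_{j,l}\mathrm{PLV}_{jl}\Big)\asymp\frac{\Gamma^2}{\Omega^2}\ln\frac\Omega\Gamma,\qquad \inf(1-\mathrm{PLV})\asymp\frac{\Gamma^2}{\Omega^3}\ln\frac\Omega\Gamma .$$
*The infima are over networks with $\Omega$ nodes, in-strengths at most $K$ and gap at least $\Gamma$. One network attains all three orders.*

The filter is analysed in Appendix B, and Theorems 3 and 4 are proved in Appendix C.

## IV. Discussion and Conclusion

The opposite trends of amplification and synchronisation in the random ensemble of Ref. [4] are not imposed by the model. A suitably wired chain amplifies more than the DLC, has the same gap, and locks its phases to the best order that this gap permits.

Leaving the first node without input, as proposed in Ref. [4], is unnecessary for exceeding the amplification of the chain. In a stable network it also prevents that node from locking. At gap one it leaves $1-\mathrm{PLV}$ of order at least $\Omega^{-1}$, whereas the optimum is of order $\Omega^{-3}\ln\Omega$.

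Theorem 2 shows that the gap is a poor measure of the robustness of a locked network. The networks of Theorem 3 have the gap of an isolated unit, yet suitable changes of size $O(1/\Omega)$ in $r_i,D_i$ bring them to the stability boundary. Every equally well locked network at a comparable frequency has the same weakness. A link between noise response and structural stability is known in general [8], and diagonal perturbations are the subject of structured singular value theory [9]. Theorem 2 obtains a destabilising diagonal perturbation from phase information alone. Large amplification would not suffice: the Jacobian of the DLC is block triangular, so its tolerance to heterogeneity is independent of its length.

Our results have three restrictions. First, the limit $V\to\infty$ is taken before $\Omega\to\infty$, and the constructed networks need exponentially large volumes to avoid saturation, as does the DLC. Second, their weights are unequal and tuned, and many are exponentially small. They lie outside the ensemble of Ref. [4], and we make no claim about small networks. Third, we do not treat networks whose balanced fixed point is unstable. The best locking of their nonlinear oscillations remains open.

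## Appendix A: Bounds for arbitrary stable networks

Let $R=(\mathcal L-\zeta)^{-1}$, with rows $R_j$, and let $e_j$ denote the coordinate vectors. Eliminating $\eta$ from (1) gives
$$T_j=(\alpha R_j,\ \alpha'R_j)+\tfrac2r(e_j,-e_j),\qquad \kappa\alpha=\tfrac D4\zeta-1-i\omega,\quad \kappa\alpha'=\omega_0-\tfrac D4\zeta .\tag{A1}$$
Put $W=5(1+\omega_0+DK)$. Since $\kappa(\alpha+\alpha')=\omega_0-1-i\omega\neq0$, we have $|\alpha|+|\alpha'|\asymp1$ on $[0,W]$. On this interval (A1) also gives
$$\Big|\sum_l(\mathcal L-\zeta)_{jl}T_l\Big|\le C.\tag{A2}$$

**Lemma 1.** *For $\omega\ge W$ one has $\frac3{4\omega}\le|T_j(\omega)|\le\frac5{4\omega}$. For $j\ne l$ one has $\varepsilon_{jl}\|T_j\|\ge c$.*

*Proof.* The absolute row sums of $J$ are at most $W/5$. By the Neumann series, $i\omega T_j$ is within $1/4$ of the coordinate vector of $\xi_j$. This gives the first claim.

It also shows that the angle between the lines of $T_j(\omega)$ and $T_l(\omega)$ is at least $\pi/2-2\arcsin\frac14>\pi/6$. Hence $|T_j-gT_l|\ge3/(8\omega)$ for every $g\in\mathbb C$. Square, integrate over $\omega\ge W$, and use $\varepsilon_{jl}\|T_j\|=\min_g\|T_j-gT_l\|$. ∎

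For the DLC, the nonzero entries of $R_j$ are $(1-\zeta)^{-l}$ for $1\le l<j$, and $-(1-\zeta)^{1-j}/\zeta$. Thus (A1) and Lemma 1 give $\sigma_j\asymp a(1)^{-2j}$, which proves (3).

The next lemma is the classical pointwise bound from the Takenaka–Malmquist basis.

**Lemma 2.** *Let $f$ be a vector of strictly proper rational functions with a common denominator of degree $M$, whose zeros $s_1,\dots,s_M$ have real part at most $-\Gamma$. Then*
$$\sup_\omega|f(i\omega)|^2\le\frac{M}{\pi\Gamma}\int_{\mathbb R}|f(i\omega)|^2d\omega .$$

*Proof.* The functions
$$\frac{\sqrt{|\operatorname{Re}s_j|/\pi}}{s-s_j}\prod_{l<j}\frac{s+\bar s_l}{s-s_l},\qquad 1\le j\le M,$$
are orthonormal on the imaginary axis and span the strictly proper functions with this denominator. On that axis each has squared modulus at most $1/(\pi\Gamma)$. Apply Cauchy–Schwarz to each component of $f$. ∎

**Proof of Theorem 1.** Since $\Gamma\le1$, it suffices to prove $\varepsilon\ge c\Gamma/\Omega$ when $\varepsilon$ is below a small constant. Choose $j$ with $\|T_j\|$ maximal. Each $T_l$ is within $\varepsilon\|T_l\|\le\varepsilon\|T_j\|$ of a multiple $g_lT_j$. Put $\mu=k_j-\sum_lA_{jl}g_l$. By (A2) and Lemma 1,
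$$\|(\mu-\zeta)T_j\|_{L^2(0,W)}\le K\varepsilon\|T_j\|+C\le C\varepsilon\|T_j\|.$$

Let $\omega_*$ minimise $|\mu-\zeta|$ on $[0,W]$, and let a star denote evaluation there. Then
$$2|\mu-\zeta|\ge|\zeta-\zeta_*|\ge2|\omega-\omega_*|/\kappa .$$
Using Lemma 1 again for the high frequencies, we obtain
$$\int_0^W(\omega-\omega_*)^2|T_j|^2d\omega+\int_W^\infty|T_j|^2d\omega\le C\varepsilon^2\|T_j\|^2.$$
By Chebyshev's inequality, an interval $I=\{\omega\in[0,W]:|\omega-\omega_*|\le C\varepsilon\}$ carries at least half of $\|T_j\|^2$.

The spectrum is even in $\omega$, so Lemma 2 with $M=2\Omega$ gives $\sigma_j\le4\Omega\|T_j\|^2/(\pi\Gamma)$. Therefore $\frac12\le C\varepsilon\Omega/\Gamma$.

The first bound in (5) now follows from (4). For the second, take a pair with error $\varepsilon$. Every node has error at least $\varepsilon/2$ with one member of this pair, so $1-\mathrm{PLV}\ge c\,\psi(\varepsilon/2)/\Omega$.

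Finally, a node $j$ without inputs has $\|T_j\|\le C$. Lemma 1 then gives $\varepsilon_{jl}\ge c$ for every $l\ne j$, and the last claim follows. ∎

**Proof of Theorem 2.** Keep $j$, $\omega_*$ and $I$. Let $Z=T_j1_I/\|T_j1_I\|$ and $v_l=\langle T_l,Z\rangle$. For small $\varepsilon$,
$$|v_l|\ge\Big(\sqrt{(1-\varepsilon^2)/2}-\varepsilon\Big)\|T_l\|\ge\tfrac12\|T_l\|.$$
This proves the first claim. Pairing the left side of (A2) with $Z$, and using Lemma 1, gives
$$|[(\mathcal L-\zeta_*)v]_l|\le C+C\varepsilon\|T_l\|\le C\varepsilon|v_l|\qquad\text{for every }l.$$
Thus $(\mathcal Lv)_l=\zeta_lv_l$ with $|\zeta_l-\zeta_*|\le C\varepsilon$. Define
$$\kappa_l=\frac{2\omega_*}{\operatorname{Im}\zeta_l},\qquad \frac{r_l^2}{16}=\kappa_l\operatorname{Re}\zeta_l+\omega_*^2-1,\qquad D_l=\frac{8\kappa_l}{r_l}.$$
When $\varepsilon\le c\,\omega_*$, the numbers $\kappa_l,r_l,D_l$ are positive and within $C\varepsilon/\omega_*$ of $\kappa,r,D$. They satisfy $\kappa_l\zeta_l=(1+i\omega_*)^2+r_l^2/16$.

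Substitution in (1) now shows that $\xi_l-\eta_l=v_l$ and $\xi_l+\eta_l=-4(1+i\omega_*)v_l/r_l$ define an eigenvector of the heterogeneous Jacobian with eigenvalue $i\omega_*$. The Jacobian is real, so $-i\omega_*$ is also an eigenvalue. ∎

## Appendix B: A narrow filter inside the chain

From here on, norms of rows of resolvents other than $T_j$ are taken in $L^2(0,W)$.

Fix $\mu\in\mathbb C$ and put $u=\mu-\zeta$. Let
$$a=\min_{[0,W]}|u|=|u_*|,$$
attained at $\omega_*$. Suppose that $0<a\le a_0$, where $a_0<1$ is a constant. Let $m$ be a sufficiently large even integer, let $m\le q\le Cm$, and put $n=q+3m$.

The *filter* is the $n\times n$ matrix $N$ whose only nonzero entries are
$$N_{i+1,i}=1\quad(i\ne q+m),\qquad N_{q+m+1,\,q+l}=\tau_l\quad(1\le l<m).$$
It describes a chain of length $q+m$, joined by the taps $\tau_l$ to a chain of length $2m$. We use two kinds of taps.

- *Complex taps:* $\tau_l=m^{-2}\min(l,m-l)\,u_*^l$.
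- *Nonnegative taps:* $\tau_l=m^{-2}\min(l,m-l)\,(a^l+\operatorname{Re}u_*^l)$. In this case $\mu$ is a fixed positive number with $\omega_0^2-\kappa\mu>1$.

Let $U_i$ be the rows of $(u-N)^{-1}$. At each frequency we may measure them in any norm between $c|\cdot|_\infty$ and $C|\cdot|_1$. This freedom will let us include the noise of nodes attached upstream.

**Lemma 3.** *Let $Z=U_n$ and $S=a^{-q-2m}\sqrt{a/m}$. Then*
$$\|Z\|\ge cS,\qquad \|(\omega-\omega_*)Z\|\le C\frac am\|Z\|,\tag{B1}$$
$$\|U_{n-l}-u_*^lZ\|\le C\frac{l\,a^l}{m}\|Z\|\qquad(0\le l<2m),\tag{B2}$$
$$\|U_i\|\le Ca^{-i}\qquad(i\le q+m).\tag{B3}$$
*For complex taps, the constants and the threshold on $m$ are uniform in $\mu$.*

*Proof.* Put $z=u_*/u$ and $t=|\omega-\omega_*|/a$. We have $|u-u_*|\asymp at$ and $|u|\ge\max(a,|u-u_*|/2)$. Consequently $|u|\asymp a(1+t)$, and
$$|z|\le1,\qquad |z|\asymp\frac1{1+t},\qquad |1-z|\asymp\frac t{1+t}.$$

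*The tap function.* Consider the Fejér polynomial
$$\Delta(z)=\sum_{l=1}^{m-1}\min(l,m-l)z^l=z\Big(\frac{1-z^{m/2}}{1-z}\Big)^2 .$$
On the closed unit disc it satisfies
$$|\Delta(z)|\le\min\Big(\frac{m^2}4,\frac{4|z|}{|1-z|^2}\Big),\qquad \Big|\Delta(z)-\frac{m^2}4\Big|\le\frac{m^3}4|1-z| .$$
Let $F=\sum_l\tau_lu^{-l}$. For complex taps, $m^2F=\Delta(z)$. For nonnegative taps,
$$m^2F=\tfrac12\Delta(z)+\Delta(a/u)+\tfrac12\Delta(\bar u_*/u).$$
In this second case $|u|=a$ only at $\omega_*$, where $u$ is not real. Hence $a/u$ and $\bar u_*/u$ stay away from $1$, and the last two terms are bounded. Moreover $t\le C$, because $a$ is fixed. In both cases,
$$|zF|\le\frac C{1+m^2t^2},\qquad |F|\ge c\ \text{ when }mt\le c.\tag{B4}$$

*The rows.* They obey $uU_i=e_i+\sum_jN_{ij}U_j$. Summing a geometric series gives $|U_i|_1\le C|z|a^{-i}$ for $i\le q+m$, and hence (B3).

The same recursion gives $|U_{q+l}-u^{-l}U_q|_1\le Ca^{-l}$ for $l\le m$. Since $\sum_l|\tau_l|a^{-l}\le\frac12$, it follows that, for $0\le l<2m$,
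$$U_{n-l}=u^lZ_0+E_l,\qquad Z_0=u^{-2m}FU_q,\qquad |E_l|_1\le Ca^{l-2m}.$$

The first entry of $Z$ is exactly $Fu^{-q-2m}$. Where $mt\le c$, its modulus is at least $ca^{-q-2m}$, by (B4) and $|z|^{q+2m}\ge c$. This set has length at least $ca/m$, so $\|Z\|\ge cS$.

Next, $|u^lZ_0|_1\le Ca^{l-q-2m}|zF|$, and (B4) gives $\int t^2|zF|^2d\omega\le Ca/m^3$. Also $a^{q-3/2}m^{3/2}\le C$. These facts give
$$\|t\,u^lZ_0\|\le Ca^lS/m,\qquad \|E_l\|\le Ca^{l+1}S/m .$$
The case $l=0$ completes (B1). For (B2) with $l\ge1$, use
$$U_{n-l}-u_*^lZ=(1-z^l)u^lZ_0+E_l-u_*^lE_0$$
together with $|1-z^l|\le l|1-z|\le Clt$. ∎

The next lemma converts estimates of this kind into phase locking.

**Lemma 4.** *Suppose that a stable network admits a row function $Y$, complex numbers $g_j$, and numbers $\theta_j\ge0$ with $\sum_j\theta_j\le C$, such that*
$$\|R_j-g_jY\|+1\le e\,\theta_j|g_j|\,\|Y\|\qquad\text{for all }j.\tag{B5}$$
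*If $e$ is sufficiently small, then $\varepsilon\le Ce$, $\ 1-\mathrm{PLV}\le C\psi(e)/\Omega$, and $\|T_j\|\asymp|g_j|\|Y\|$.*

*Proof.* Let $\hat Y=(\alpha Y,\alpha'Y)$ on $[0,W]$, extended by zero. Then $\|\hat Y\|\asymp\|Y\|$. By (A1) and Lemma 1,
$$\|T_j-g_j\hat Y\|\le Ce\,\theta_j\|g_j\hat Y\|.\tag{B6}$$
This gives the last claim, and also $\varepsilon_{jl}\le Ce(\theta_j+\theta_l)$. Since $x^2\ln(1/x)\le x$, we have $\psi(\varepsilon_{jl})\le C(\theta_j+\theta_l)\psi(e)$. Sum over $j,l$ and use (4). ∎

## Appendix C: Construction of the optimal networks

Both constructions start from a matrix $\mathcal M$ with nonpositive off-diagonal entries and row sums $b=\mathcal M\mathbf 1\ge0$. For a chosen output node $o$, put
$$\mathcal L=\mathcal M-b\,e_o^{\mathsf T}.$$
This matrix has zero row sums and nonpositive off-diagonal entries, so it is a Laplacian. Its network has the links of $\mathcal M$, together with a link $o\to i$ of weight $b_i$ for each $i\neq o$. With $\tilde R=(\mathcal M-\zeta)^{-1}$, the resolvent identity gives
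$$R_i=\tilde R_i+(Rb)_i\,\tilde R_o .\tag{C1}$$

### 1. Proof of Theorem 3

*Choice of parameters.* Let $\mu=k=1+d$, so that $a=a(k)$. Choose $\rho\in(a,1)$ and $\vartheta\in(0,\frac15)$ with
$$20(1-\vartheta)\log_{10}(1/\rho)>G.$$
Put $n=\Omega-2$, $m=2\lfloor\vartheta\Omega/2\rfloor$ and $q=n-3m$, and take the filter with nonnegative taps.

Choose $\delta\in(0,d/2]$ such that $\delta/|u_*-\rho-\delta|$ is none of the numbers $(a/\rho)^l$, $l\ge0$. This is possible because the ratio takes every sufficiently small positive value. Since $(a/\rho)^l\to0$,
$$\inf_{l\ge0}\big|\delta+(u_*/\rho)^l(u_*-\rho-\delta)\big|>0.\tag{C2}$$

*The network.* Label the nodes $-1,0,1,\dots,n$, and let $o=n$. Define a vector $v$ by
$$v_{-1}=0,\qquad v_i=v_0\rho^{-i}\quad(0\le i\le q+m),\qquad v_{n-l}=\delta\rho^l\quad(0\le l<2m),$$
where
$$v_0=\frac{\delta\rho^{q+2m}}{\sum_l\tau_l\rho^{-l}}\asymp m^2\rho^{q+2m}.$$
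The last estimate holds because $a<\rho$ and $a+\operatorname{Re}u_*>0$. For large $m$ we have $v_0\le v_i\le\delta$ for all $i\ge0$.

On $[0,W]$ the function $h=(u-\rho)/\zeta$ is Lipschitz and has modulus $\asymp1$. Put
$$\beta=\frac{v_0}{1+2\max|h|},\qquad b=\beta\mathbf 1+v .$$
Let $\mathcal M$ be the lower triangular matrix with diagonal $(\beta,k-\rho,k,\dots,k)$ whose only other nonzero entries are
$$\mathcal M_{1,0}=-1,\qquad \mathcal M_{ij}=-N_{ij}\quad(i>j\ge1),\qquad \mathcal M_{i,-1}=-f_i\quad(i\ge0).$$
The condition $\mathcal M\mathbf 1=b$ determines the $f_i$:
$$f_0=k-\rho-b_0,\qquad f_{q+m+1}=k-\textstyle\sum_l\tau_l-b_{q+m+1},\qquad f_i=d-b_i\ \text{ otherwise}.$$
We have $b_i\le d$, $\sum_l\tau_l=O(m^{-2})$ and $d<\rho<1$. For large $m$, therefore, all $f_i\ge0$ and $0<f_0<1$. This proves property 1.

*The spectrum.* The definition of $v$ gives $\mathcal Mv=(k-\rho)v$. Also $\mathcal M\mathbf 1=\beta\mathbf 1+v$. The span of $\mathbf 1$ and $v$ is thus invariant under both $\mathcal M$ and $\mathcal L$, and the two matrices agree on the quotient by it. On the span,
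$$\mathcal L\mathbf 1=0,\qquad \mathcal Lv=(k-\rho-\delta)v-\beta\delta\mathbf 1 .\tag{C3}$$
Hence the eigenvalues of $\mathcal L$ are $0$, $k-\rho-\delta$, and $k$ with multiplicity $n$. They all lie in $[0,\omega_0^2/\kappa)$, which proves property 2.

*Locking.* Every real $k'\in[0,k]$ satisfies $|k'-\zeta|\ge a$. The rows $\tilde R_{-1}$ and $\tilde R_0$ are therefore bounded. For $i\ge1$, the row $\tilde R_i$ consists of $U_i$ and two further entries. These entries are linear functions of $U_i$, the same for every $i$, and are bounded by $C|U_i|_1$. Lemma 3 thus applies to the rows $\tilde R_i$, with $Z=\tilde R_n$.

From (C3) we find $Rb=(v-\beta h\mathbf 1)/(u-\rho-\delta)$. Setting $Y=Z/(u-\rho-\delta)$, Eq. (C1) becomes
$$R_i=(v_i-\beta h)Y+\tilde R_i .$$
Define
$$g_i=v_i-\beta h_*\quad(i\le q+m),\qquad g_{n-l}=\delta\rho^l+u_*^l(u_*-\rho-\delta)-\beta h_*\quad(0\le l<2m).$$
The choice of $\beta$, Eq. (C2) and the limit $\beta\rho^{-2m}\to0$ give $|g_i|\asymp b_i$ for every node.

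The left side of (B5) has the following contributions.

- By (B1), replacing $h$ with $h_*$ costs at most $C\beta\|Y\|/m$.
- By (B1) and (B2), replacing $\tilde R_{n-l}$ with $u_*^l(u_*-\rho-\delta)Y$ costs at most $C(l+1)a^l\|Y\|/m$.
- For $i\le q+m$, (B1) and (B3) give $\|\tilde R_i\|+1\le C(a/\rho)^{q+2m-i}\,b_i\|Y\|\le C(a/\rho)^m\,b_i\|Y\|$.
- For $i>q+m$, (B1) gives $1\le C(a/\rho)^m\,b_i\|Y\|$.

Thus (B5) holds with $e=1/m$ and
$$\theta_i=C\Big[\frac\beta{b_i}+m\Big(\frac a\rho\Big)^m+(n-i+1)\Big(\frac a\rho\Big)^{n-i}\Big].$$
We have $\beta/b_{-1}=1$ and $\beta/b_i\le\rho^i$ for $0\le i\le q+m$. For the remaining nodes $\beta/b_i$ is exponentially small in $m$. Hence $\sum_i\theta_i\le C$, and Lemma 4 proves property 3.

*Frequencies.* Equations (B1) and (B6) give
$$\big\|\min(1,|\omega-\omega_*|)\,T_j\big\|\le C\|T_j\|/\Omega .\tag{C4}$$
Half of the power of node $j$ therefore lies within $C/\Omega$ of $\omega_*$. Together with Lemma 2, this gives $\sigma_j\asymp\Omega\|T_j\|^2$.

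Regard $T_j$ as a rational function of $s=i\omega$, and multiply it by $(s^2+\omega_*^2)/(s+1)^2$. For $\omega\ge0$ this factor has modulus $\asymp\min(1,|\omega-\omega_*|)$. Lemma 2 and (C4) then yield
$$\min(1,|\omega_j-\omega_*|)^2\,\sigma_j\le C\|T_j\|^2/\Omega .$$
Dividing by $\sigma_j$ proves property 4.

*Amplification.* By Lemma 4, $\sigma_n/\sigma_{-1}\asymp(b_n/b_{-1})^2\asymp\beta^{-2}$. Since $q+2m=n-m$,
$$\mathcal A\ge20(n-m)\log_{10}(1/\rho)-O(\ln\Omega)\ge G\Omega$$
for large $\Omega$. This proves property 5. ∎

### 2. Proof of Theorem 4

The lower bounds follow from Theorem 1. For any constant $\Gamma_0>0$, Theorem 3 gives the upper bounds when $\Gamma\ge\Gamma_0$. We may therefore assume that $\Gamma$ is below a small constant.

*A weakly damped triple.* Fix $k=1+d$ with $0<d\le a(0)/2$ and $\omega_0^2-\kappa k>1$. Let $Q$ be the $3\times3$ cyclic shift, $(Qx)_\nu=x_{\nu+1}$, and put $\varpi=e^{-2\pi i/3}$. Define
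$$y=1-\Gamma,\qquad \omega'=\sqrt{4y^2+\omega_0^2-\kappa k}-\sqrt3\,y,\qquad w=\frac{4y\omega'}{\sqrt3\,\kappa}.$$
The matrix $B=kI+w(I-Q)$ has eigenvalues $k$, $\mu$ and $\bar\mu$, where direct substitution gives
$$\mu=k+w(1-\varpi)=\zeta(-\Gamma+i\omega').$$
The roots of $\zeta(s)=\mu$ are $s_1=-\Gamma+i\omega'$ and $s_2=-2-s_1$. We have $\kappa|u|=|i\omega-s_1||i\omega-s_2|$ and $c\le\omega'\le W$. It follows that $a\asymp\Gamma$.

*The network.* Put $n=\lfloor(\Omega-1)/3\rfloor$, $m=2\lfloor n/8\rfloor$ and $q=n-3m$, and take the filter with complex taps. The nodes are $n$ triples $(i,\nu)$, with $\nu\in\mathbb Z_3$, and between one and three single nodes.

On the triples, $\mathcal M$ has diagonal blocks $B$. Its other blocks are obtained from $-N$ by replacing each chain weight $1$ with $I$, and each tap $\tau_l$ with
$$\tfrac23\sum_{\nu=0}^2\big(|\tau_l|+\operatorname{Re}(\tau_l\varpi^{-\nu})\big)Q^\nu .$$
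This block is nonnegative and has row sums $2|\tau_l|$. It acts as $\tau_l$ on the $\varpi$-eigenspace of $Q$.

Each single node has diagonal entry $d$ and no other entry in its row. One single node sends links of weight $1$ to the first triple, and links of weight $1-2\sum_l|\tau_l|\ge\frac12$ to triple $q+m+1$. Then $b=\mathcal M\mathbf 1=d\mathbf 1$. Let $o=(n,0)$.

Passing from $\mathcal M$ to $\mathcal L$ changes one eigenvalue from $d$ to $0$ and preserves the others. The eigenvalues of $\mathcal L$ are therefore among $0,d,k,\mu,\bar\mu$, and the gap is exactly $\Gamma$. The in-strengths are at most $k+w\le\operatorname{Re}\mu\le K$. Equation (C1) reads
$$R_j=\tilde R_j-\frac d\zeta\,\tilde R_o .$$

*Locking.* Decompose the rows of $\tilde R$ on the triples according to the eigenvalues $\chi\in\{1,\varpi,\bar\varpi\}$ of $Q$. The projectors have entries $\chi^{\nu-\nu'}/3$. As before, the entries in the columns of the single nodes are linear functions of the other entries, bounded by $C$ times their $\ell^1$ norm.

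For $\chi=1$ and $\chi=\bar\varpi$, the diagonal entries $k-\zeta$ and $\bar\mu-\zeta$ have modulus at least $c$ on $[0,W]$. For the latter, this follows from $\operatorname{Im}\zeta\ge0$ and $\operatorname{Im}\mu\ge c$. The absolute off-diagonal row sums are at most $1$. These two components are therefore bounded by $C_1^n$, with $C_1$ independent of $\Gamma$. Take $\Gamma$ small enough that $a\le C_1^{-2}$. Since $n\le2(q+m)$, we then have $C_1^n\le a^{-q-m}$.

The $\varpi$-component of $\tilde R_{(i,\nu)}$ is $\varpi^\nu$ times the image of $U_i$ under a linear map independent of $i$ and $\nu$. Lemma 3 applies to these images. Let $Z$ be the image of $U_n$, and put $Y=-dZ/\zeta$. Define
$$g_{(n-l,\nu)}=1-\varpi^\nu u_*^l\,\zeta_*/d\qquad(0\le l<2m),$$
and $g_j=1$ for all other nodes. Every $|g_j|$ is at least $\frac12$. For $l=0$ this follows from $|\zeta_*|\ge a(0)\ge2d$, and for $l\ge1$ from the smallness of $a$.

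By (B1) and (B2), the $\varpi$-component at node $(n-l,\nu)$ contributes at most $C(l+a)a^l\|Y\|/m$ to the left side of (B5). By (B3) and the bound on the other components, all remaining terms at any node are at most $Ca^{-q-m}$. By (B1) and $a^{m-3/2}m^{5/2}\le C$,
$$a^{-q-m}\le C\,a\,m^{-2}\|Y\|.$$
Thus (B5) holds with $e=a/m\asymp\Gamma/\Omega$. We may take $\theta_j=C[1/m+la^{l-1}+a^l]$ on the last $2m$ triples, and $\theta_j=C/m$ elsewhere. The sum of these numbers is bounded, so Lemma 4 and (4) give all three upper bounds. ∎
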